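\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Prefs}{\mathcal P}

\title{Non-obvious Manipulability with Groups but without Group Rationality:
A PSPACE Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{demoor} show that, in Shapley--Scarf housing markets, group rationality (GR), Pareto efficiency (PE), and non-obvious manipulability (NOM) with groups determine each agent's best and worst outcomes by a simple formula. We ask how much of this result survives when GR is weakened to individual rationality (IR), keeping preferences strict and mechanisms deterministic.
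For markets with at least seven agents and at least two groups, we first characterize the allocations that a mechanism satisfying IR, PE, and NOM with groups can select. We also construct one such mechanism whose option sets contain those of all the others. Its best cases are those of top trading cycles (TTC), but its worst cases can be strictly lower.
The characterization is recursive, and our main result shows that it has no efficiently checkable substitute unless $\mathrm{P}=\mathrm{PSPACE}$. Even when one group contains all agents but one, it is PSPACE-hard to tell whether the axioms guarantee an agent one of her two best houses or allow her to receive her last choice. When the group contains everyone, the same axioms single out TTC.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the housing market of \citet{shapley}, each agent owns one house, and houses are exchanged without payments. The consequences of the standard axioms are easy to work out in this model. By the theorem of \citet{ma}, individual rationality (IR), Pareto efficiency (PE), and strategy-proofness permit one allocation at each preference profile, and top trading cycles (TTC) finds it. They remain easy to work out when strategy-proofness is relaxed to the non-obvious manipulability (NOM) of \citet{troyan}, which compares only best and worst cases. Every IR and PE allocation is then permitted, because these two axioms imply NOM \citep{demoor,doi}.

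\citet{demoor} propose a condition between these two, called \emph{NOM with groups}. An agent takes the reports of her own group as given and computes best and worst cases over the reports of everyone else. They combine it with \emph{group rationality} (GR), which promises each agent at least her core house in the market formed by her group. Their main theorem says that all mechanisms satisfying GR, PE, and NOM with groups have the same \emph{envelope}, that is, the same best and worst cases. This envelope can be computed in polynomial time from the group's core allocation. GR is a demanding assumption, however, and TTC itself can violate it. A direct extension of Ma's theorem would assume only IR. We study how far the envelope theorem can be improved in this direction. Call a mechanism \emph{admissible} if it satisfies IR, PE, and NOM with groups.

We first describe exactly what admissibility permits. An assignment of houses to a group is \emph{defensible} if every deviation by a member can be met by a defensible assignment that does not reward her. With at least seven agents and at least two groups, an allocation is selected by some admissible mechanism if and only if it is PE and defensible for every group (Theorem~\ref{thm:range}). Moreover, a single admissible mechanism has the widest possible envelope for all agents at all profiles. Its best cases coincide with those of TTC. One might expect the same of its worst cases, since this would be the natural group version of Ma's theorem. A market with seven agents shows otherwise (Example~\ref{ex:floor}).

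Our main result is a lower bound for every possible description of this kind (Theorem~\ref{thm:hard}). Let one group contain all agents except a single outsider. It is PSPACE-hard to distinguish markets in which every admissible mechanism guarantees a given agent one of her two best houses from markets in which some admissible mechanism gives her her last choice. It is also PSPACE-hard to decide whether a given IR and PE allocation can be selected. Hence no polynomial-time formula gives the guaranteed worst case unless $\mathrm{P}=\mathrm{PSPACE}$. Nor can the permitted allocations be described, as the core is, by the absence of a short and efficiently verifiable blocking arrangement, unless $\mathrm{NP}=\mathrm{PSPACE}$. The difficulty lies in deciding what the axioms imply. Finding an admissible mechanism is easy, since TTC is one.

The closest work is that of \citet{demoor}. We know of no earlier characterization or lower bound for NOM with groups, at intermediate partitions, without GR. \citet{doi} study a different group version of NOM, in which coalitions misreport jointly, and show that it characterizes TTC together with IR and pair efficiency. Our question is also related to the justification of voting outcomes by axioms \citep{boixelendriss}. \citet{boixeldehaan} prove hardness results for that problem when the axioms are part of the input. Here the three axioms are fixed, and only the market varies.

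Section~\ref{sec:model} sets up the model. Section~\ref{sec:defensible} characterizes the permitted allocations, and Section~\ref{sec:hard} proves the lower bound.

\section{Model}
\label{sec:model}

Let $N$ be a set of $n$ agents, each of whom owns one house. We give each house the name of its owner, so $N$ is also the set of houses. Agent $i$ has a strict preference $\succ_i$ over houses, with weak version $\succeq_i$, and $\Prefs$ is the set of all strict preferences. House $h$ is \emph{acceptable} to $i$ if $h\succeq_i i$, and $i$ \emph{lists} $h$ if $h\succ_i i$. We specify a preference by giving its listed houses in decreasing order. The unacceptable houses are ordered in any fixed way.

An allocation is a bijection $x:N\to N$, where $x_i$ is the house of agent $i$. A mechanism $f$ selects an allocation $f(\succ)$ at every profile $\succ\,\in\Prefs^N$.

The agents are divided into groups by a partition $G$. For $g\in G$, we call the agents in $N\setminus g$ \emph{outsiders}. We write $\succ_g$, $\succ_{g-i}$, and $\succ_{-g}$ for the reports of $g$, of $g\setminus\{i\}$, and of the outsiders. The \emph{option set} of $i\in g$ is
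\[
O_i^f(\succ_g)=\{f_i(\succ_g,\succ_{-g})\mid\ \succ_{-g}\,\in\Prefs^{N\setminus g}\}.
\]
Let $b_i^f(\succ_i;\succ'_g)$ and $w_i^f(\succ_i;\succ'_g)$ be the best and worst elements of $O_i^f(\succ'_g)$ according to $\succ_i$.

\subsection{Basic Axioms}

\begin{definition}[IR and PE]
An allocation is individually rational (IR) if every agent finds her house acceptable. It is Pareto efficient (PE) if no other allocation is weakly preferred by all agents. A mechanism has either property if all the allocations it selects do.
\end{definition}

Agent $i$ \emph{envies} agent $j$ if $x_j\succ_i x_i$. Since preferences are strict, an allocation is PE if and only if the envy relation has no cycle.

\begin{definition}[NOM with groups; \citealp{demoor}]
A mechanism $f$ satisfies NOM with groups if, for all $g\in G$, $i\in g$, $\succ_g$, and $\succ'_g\,=(\succ'_i,\succ_{g-i})$,
\[
b_i^f(\succ_i;\succ_g)\succeq_i b_i^f(\succ_i;\succ'_g)
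\quad\text{and}\quad
w_i^f(\succ_i;\succ_g)\succeq_i w_i^f(\succ_i;\succ'_g).
\]
We call $f$ \emph{admissible} if it satisfies IR, PE, and NOM with groups.
\end{definition}

In TTC, every remaining agent points to her favorite remaining house, a cycle trades and leaves, and this step is repeated. We denote the resulting mechanism by $T$. We use the standard facts that $T$ does not depend on the order in which cycles are removed, that it is IR and PE \citep{shapley,rothpostlewaite}, and that it is strategy-proof \citep{roth}:
\[
T_i(\succ)\succeq_i T_i(\succ'_i,\succ_{-i})\quad\text{for all $i$, $\succ$, and $\succ'_i$.}
\]
In particular, $T$ is admissible for every partition.

Finally, $f$ satisfies GR if it always gives each $i\in g$ a house at least as good as the one she gets from TTC run within $g$. Under GR, PE, and NOM with groups, that house is exactly her worst case \citep[Theorems 2 and 4]{demoor}. We do not assume GR below.

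\section{Defensible Assignments}
\label{sec:defensible}

We begin by looking at one group in isolation.

\begin{definition}[Local assignment]
A \emph{local assignment} at $\succ_g$ is an injection $x:g\to N$ that gives every member of $g$ an acceptable house and has no envy cycle within $g$.
\end{definition}

\begin{definition}[Defensibility]
Let $x$ be a local assignment at $\succ_g$. An \emph{objection} to $x$ consists of an agent $i\in g$ and a report $\succ'_i$. A \emph{reply} is a local assignment $y$ at $(\succ'_i,\succ_{g-i})$ with $x_i\succeq_i y_i$.

A \emph{family} $Y$ specifies a set $Y(\succ_g)$ of local assignments for each $\succ_g$. It is \emph{self-defending} if, for every $\succ_g$, every objection $(i,\succ'_i)$ to every $x\in Y(\succ_g)$ has a reply in $Y(\succ'_i,\succ_{g-i})$. The union of all self-defending families is self-defending. We denote it by $D$ and call the elements of $D(\succ_g)$ \emph{defensible} at $\succ_g$.
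\end{definition}

In words, an objector claims that another report would surely give her something better, and a reply shows how she could be disappointed. The reply is then open to objections in its turn, at the new profile. This recursion resembles the consistent bargaining set of \citet{dutta}, although our objections change reports instead of forming coalitions.

For a mechanism $f$, let $Y^f(\succ_g)$ consist of the restrictions to $g$ of $f(\succ_g,\succ_{-g})$ as $\succ_{-g}$ varies.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[label=(\alph*)]
\item If $f$ is admissible, then $Y^f$ is self-defending.
\item Let $x$ be a local assignment at $\succ_g$, and extend it to an allocation $\bar x$. If each outsider $j$ ranks $\bar x_j$ first, then $\bar x$ is IR and PE, and its restriction to every other group is defensible.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The members of $Y^f$ are local assignments by IR and PE. Let $x\in Y^f(\succ_g)$ and $\succ'_g\,=(\succ'_i,\succ_{g-i})$. Then
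$x_i\succeq_i w_i^f(\succ_i;\succ_g)\succeq_i w_i^f(\succ_i;\succ'_g)$,
and the last house is $y_i$ for some $y\in Y^f(\succ'_g)$.

(b) IR is clear. Outsiders envy nobody, so any envy cycle would lie within $g$. Hence $\bar x$ is PE. All members of another group $g'$ rank their houses under $\bar x$ first. If everyone outside $g'$ does the same, then TTC selects $\bar x$. So the restriction of $\bar x$ to $g'$ belongs to $Y^T$, and (a) applies.
\end{proof}

We say that $i$ is \emph{covered} by $x$ at $\succ_g$ if $x_i\succeq_i T_i(\succ_g,\succ_{-g})$ for some $\succ_{-g}$. By strategy-proofness, every objection by a covered agent has a reply in $Y^T$.

Next, we identify some trades that every defensible assignment must make. Disjoint nonempty sets $S_1,\dots,S_k\subseteq g$ are \emph{successive top cycles} at $\succ_g$ if the following holds for each $r$: writing $h_j$ for the favorite house of $j\in S_r$ outside $S_1\cup\dots\cup S_{r-1}$, the map $j\mapsto h_j$ is a cyclic permutation of $S_r$. The next proof adapts the truncation argument familiar from proofs of Ma's theorem \citep{ma,svensson}.

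\begin{lemma}
\label{lem:cycles}
If $S_1,\dots,S_k$ are successive top cycles at $\succ_g$ and $x\in D(\succ_g)$, then $x_j=h_j$ for every member $j$ of these cycles.
\end{lemma}
\begin{proof}
We use induction on $k$, for all profiles at once. By the induction hypothesis, the houses of the first $k-1$ cycles go to members of those cycles. Thus $h_j\succeq_j x_j$ for $j\in S_k$. If $|S_k|=1$, acceptability gives the claim.

Otherwise, call $j\in S_k$ \emph{truncated} if she lists only $h_j$. We use a second induction on the number of members of $S_k$ who are not truncated. Such a member $j$ can object by listing only $h_j$. The same sets remain successive top cycles, so by the second induction hypothesis the defensible reply gives her $h_j$. Hence $x_j=h_j$.

A truncated member $j$ also receives $h_j$ whenever her predecessor on the cycle receives house $j$. Going around the cycle, we see that either every member $j$ receives $h_j$, or all members are truncated and keep their own houses. The latter would give an envy cycle.
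\end{proof}

\begin{lemma}
\label{lem:best}
If $x\in D(\succ'_i,\succ_{g-i})$, then $b_i^T(\succ_i;(\succ_i,\succ_{g-i}))\succeq_i x_i$ for every $\succ_i$.
\end{lemma}
\begin{proof}
Take a maximal sequence of successive top cycles contained in $g\setminus\{i\}$. It does not depend on the report of $i$. By Lemma~\ref{lem:cycles}, house $x_i$ belongs to none of these cycles.

Let $i$ rank $x_i$ first, and let all outsiders rank house $i$ first. Run TTC, removing these cycles first, and then follow the pointers from $i$. By maximality, no cycle remains within $g\setminus\{i\}$, and every outsider points to $i$. So the pointers return to $i$, who receives $x_i$. By strategy-proofness, reporting $\succ_i$ against the same reports gives her a house that is at least as good under $\succ_i$.
\end{proof}

We can now describe what the axioms permit. For $i\in g$, let $D_i(\succ_g)=\{x_i\mid x\in D(\succ_g)\}$. The proof uses the outsiders' reports to index prescribed outcomes. A similar device, without IR or PE constraints, appears in \citet{troyan} and \citet[Appendix A]{doi}.

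\begin{theorem}
\label{thm:range}
Let $n\ge7$ and $|G|\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Some admissible mechanism selects allocation $x^*$ at profile $\succ^*$ if and only if $x^*$ is PE at $\succ^*$ and its restriction to each $g\in G$ is defensible at $\succ^*_g$.
\item There is an admissible mechanism $f^*$ such that
\[
O_i^f(\succ_g)\subseteq O_i^{f^*}(\succ_g)=D_i(\succ_g)
\]
for every admissible $f$ and all $g\in G$, $i\in g$, and $\succ_g$. Furthermore, $b_i^{f^*}(\succ_i;\succ_g)=b_i^T(\succ_i;\succ_g)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:basic}(a) gives necessity in (a), and it shows that $O_i^f(\succ_g)\subseteq D_i(\succ_g)$ for admissible $f$. Fix $\succ^*$ and $x^*$ satisfying the condition in (a); for instance, $x^*=T(\succ^*)$ always does. It suffices to construct $f^*$ as in (b) with $f^*(\succ^*)=x^*$.

Fix $g$ and $\succ_g$. For each pair $(i,h)$ with $i\in g$ and $h\in D_i(\succ_g)$, choose $x\in D(\succ_g)$ with $x_i=h$ and extend it to an allocation $\bar x$. We \emph{reserve} for $\bar x$ a profile at which $g$ reports $\succ_g$ and each outsider $j$ lists only $\bar x_j$ (or nothing, if $\bar x_j=j$). An outsider can order her unacceptable houses in at least $(n-2)!$ ways, and there are at most $n(n-1)<(n-2)!$ pairs $(i,h)$. So we can make these profiles distinct from each other and from $\succ^*$. We do this for every $g$ and $\succ_g$.

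No group reserves a profile twice. If two different groups reserve the same profile, then every agent lists at most one house there. An IR allocation at such a profile executes some of the disjoint cycles formed by the lists, and a PE one executes all of them. By Lemma~\ref{lem:basic}(b), the two groups have therefore reserved the profile for the same allocation.

Let $f^*$ select the corresponding $\bar x$ at each reserved profile, $x^*$ at $\succ^*$, and the TTC allocation elsewhere. By Lemma~\ref{lem:basic}, all its outcomes are IR, PE, and defensible for every group. Together with the reservations, this gives $O_i^{f^*}(\succ_g)=D_i(\succ_g)$.

It remains to check NOM with groups. Let $\succ'_g\,=(\succ'_i,\succ_{g-i})$. For the worst case, choose $x\in D(\succ_g)$ with $x_i=w_i^{f^*}(\succ_i;\succ_g)$. The objection $(i,\succ'_i)$ has a defensible reply $y$, so $x_i\succeq_i y_i\succeq_i w_i^{f^*}(\succ_i;\succ'_g)$. For the best case, the inclusion $O_i^T(\succ_g)\subseteq D_i(\succ_g)$ and Lemma~\ref{lem:best} give
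\[
b_i^{f^*}(\succ_i;\succ_g)\succeq_i b_i^T(\succ_i;\succ_g)\succeq_i b_i^{f^*}(\succ_i;\succ'_g).
\]
Taking $\succ'_i\,=\,\succ_i$ also proves the last claim of (b).
\end{proof}

\begin{remark}
If $G=\{N\}$, Lemmas~\ref{lem:basic}(a) and~\ref{lem:cycles} give Ma's theorem. For a singleton group, every acceptable house is defensible, since the endowment is a reply to every objection. In general, $D$ can be found by starting from all local assignments at all profiles and repeatedly deleting one that has an objection with no remaining reply. There are at most $(n!)^{n+1}$ pairs of a profile and an assignment, so this takes time $2^{O(n^2\log n)}$.
\end{remark}

By Theorem~\ref{thm:range}, the worst house in $D_i(\succ_g)$ is exactly what the axioms guarantee to $i$. This can be much less than TTC guarantees.

\begin{example}
\label{ex:floor}
Let $g=\{v,s,a,q,s',d\}$ and $G=\{g,\{o\}\}$. Agent $v$ lists $s$, then $a$, and then all remaining houses, so her own house is her last choice. The other lists are
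\[
s:\ o,v\qquad a:\ q,v\qquad q:\ o,s',d\qquad s':\ o,q\qquad d:\ a.
\]
TTC always gives $v$ one of her two best houses. If $o$ ranks $v$ first, then $v$ gets $s$. If $o$ ranks $s$ first, then $o$ swaps with $s$, $q$ with $s'$, and $a$ with $v$. Otherwise, the first cycle contains $o$ but neither $v$ nor $s$, and these two then swap.

Now let $x$ give $o$ to $s$, $q$ to $a$, $d$ to $q$, and $a$ to $d$, while $s'$ and $v$ keep their houses. Whatever $v$ reports, $x$ is a local assignment, since in the order $s,a,d,s',q,v$ each agent envies only earlier ones. Agents $s$, $a$, and $d$ are covered because they get their first choices. Agent $s'$ is covered because $o$ may rank $q$ first, and $q$ is covered because $o$ may rank $s'$ first. To any objection by $v$, the assignment $x$ itself is a reply. Adding $x$ to $Y^T$ at all these profiles therefore gives a self-defending family. By Theorem~\ref{thm:range}(b), an admissible mechanism can give $v$ her last choice.
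\end{example}

\section{A Lower Bound with One Outsider}
\label{sec:hard}

In Example~\ref{ex:floor}, agent $v$ can be disappointed without giving anyone else a serious objection. We now build markets in which disappointing one agent forces a mechanism to disappoint another. The resulting chain of objections plays out a game, and the changed reports record its earlier moves. The layout of this game follows the reduction of \citet{schaefer} for generalized geography.

A quantified Boolean formula has the form
\[
\Phi=Q_1z_1\cdots Q_mz_m\,(C_1\wedge\dots\wedge C_p),
\]
where each $Q_t$ is $\exists$ or $\forall$, $p\geq 1$, and each clause is a nonempty disjunction of literals. Deciding whether $\Phi$ is true is PSPACE-complete \citep{stockmeyer}. By adding a variable, we may assume that $Q_1=\exists$ and that $z_1$ occurs in no clause.

\begin{definition}[The market of $\Phi$]
The partition is $G=\{g,\{o\}\}$. The group $g$ has four kinds of agents.
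\begin{itemize}
\item \emph{Players}, arranged in levels. Level $0$ contains the root $v_0$. For $1\le t\le m$, level $t$ contains the literals $z_t$ and $\neg z_t$. Level $m+1$ contains the clauses. Level $m+2$ contains a \emph{witness} $q_\ell$ for each literal $\ell$.
\item A \emph{partner} $s_v$ for each player $v$.
\item A \emph{connector} $d_v$ for each player $v$ of level $1,\dots,m+1$. Witnesses have no connectors; instead, $d_{q_\ell}$ denotes the player $\neg\ell$.
\item \emph{Gates}. Each gate $a$ belongs to a player, has the level of that player, and has a set $K(a)$ of \emph{successors} in the next level:
\begin{itemize}
\item For $1\le t\le m$, a player of level $t-1$ has one gate with successors $\{z_t,\neg z_t\}$ if $Q_t=\exists$. If $Q_t=\forall$, she has two gates, with successors $\{z_t\}$ and $\{\neg z_t\}$.
\item A player of level $m$ has one gate with successors $\{C\}$ for each clause $C$.
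\item A clause $C$ has one gate, with successors $\{q_\ell\mid\ell\in C\}$. Witnesses have no gates.
\end{itemize}
\end{itemize}
The \emph{standard} lists are as follows, with an arbitrary fixed order inside each block.
\begin{center}
\begin{tabular}{ll}
\toprule
Agent & List\\
\midrule
root $v_0$ & $s_{v_0}$; her gate; all other houses except her own\\
literal $v$ & $o$; $s_v$; gates of clauses containing $\neg v$; her gates; $d_v$\\
clause or witness $v$ & $o$; $s_v$; her gate, if any; $d_v$\\
partner $s_v$ & $o$; $v$\\
gate $a$ of player $v$ & the players in $K(a)$; $v$\\
connector $d_v$ & the gates $a$ with $v\in K(a)$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

Note that different gates of the same player have disjoint sets of successors.

A \emph{path} is a sequence $\pi=(v_0,\dots,v_t)$ with $t\le m+1$, where $v_r$ is a player of level $r$. We think of the literals on $\pi$ as being true. If $t=m+1$, we call $\pi$ \emph{good} when the clause $v_t$ contains a literal on $\pi$. If $t\le m$, we call $\pi$ good when every gate of $v_t$ has a successor $u$ such that $(\pi,u)$ is good. This recursion evaluates the quantifiers and then the clauses. Hence $(v_0)$ is good if and only if $\Phi$ is true.

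We first show that only a good path allows its last player to be disappointed. The \emph{short} report of player $v$ lists $s_v$ and then her own gates. Let $\succ_g^\pi$ be the profile at which the players on $\pi$ make short reports and all other members of $g$ make standard reports.

\begin{lemma}
\label{lem:sound}
Let $\pi=(v_0,\dots,v_t)$ be a path and $v=v_t$. If some $x\in D(\succ_g^\pi)$ has $x_v=v$, then $\pi$ is good.
\end{lemma}
\begin{proof}
We use downward induction on $t$. At $\succ_g^\pi$, house $s_v$ is acceptable only to $v$ and $s_v$. If $s_v$ kept it, these two agents would envy each other. So $x$ does not assign house $s_v$. As there are $|g|+1$ houses, it assigns every other house.

Let $a$ be a gate of $v$. If $a$ kept her house, she and $v$ would envy each other. Hence house $a$ goes to an agent other than $v$ who lists it.

If $t=m+1$, this agent must be a literal $\neg\ell$, with $\ell$ in the clause $v$, who still makes her standard report. Thus $\neg\ell$ is not on $\pi$. So $\ell$ is on $\pi$, and $\pi$ is good.

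If $t\le m$, this agent must be a connector $d_u$ with $u\in K(a)$. House $d_u$ is also assigned, and only $u$ lists it, so $x_u=d_u$. Let $u$ object with her short report. There is a reply $y\in D(\succ_g^{(\pi,u)})$. Under her standard preference, $u$ prefers every house on her short list to $d_u$, so $y_u=u$. By induction, $(\pi,u)$ is good. Since $a$ was an arbitrary gate of $v$, the path $\pi$ is good.
\end{proof}

For the converse, we must reply to all objections, including those with reports unrelated to the construction. We do so by letting the agents whom the game has left behind trade among themselves by TTC.

For each good path $\pi=(v_0,\dots,v_t)$ and each gate $a$ of $v=v_t$, fix a \emph{chosen} successor $u\in K(a)$. If $t\le m$, choose her so that $(\pi,u)$ is good. If $t=m+1$, choose $u=q_\ell$ with $\ell$ on $\pi$. At $\pi=(v_0)$, choose $z_1$, which is possible because this variable occurs in no clause.

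\begin{definition}[Assignment of a good path]
\label{def:path}
The set $F(\pi)$ of \emph{free} agents consists of the players on $\pi$, the partners of $v_0,\dots,v_{t-1}$, the gates of level below $t$, and the connectors of players of level at most $t+1$, except the connectors of players chosen for $\pi$. The other members of $g$ are \emph{fixed}. A profile $\succ_g$ \emph{fits} $\pi$ if all fixed agents make standard reports. At such a profile, define $x^\pi(\succ_g)$ as follows.
\begin{enumerate}[label=(A\arabic*)]
\item The partner $s_v$ receives $o$.
\item For each gate $a$ of $v$, with chosen successor $u$: agent $a$ receives $u$, agent $u$ receives $d_u$, and agent $d_u$ receives $a$.
\item Each player who is neither on $\pi$ nor involved in (A2) swaps with her partner.
\item Every other fixed agent keeps her house.
\item The free agents reallocate their own houses by TTC, using their reports restricted to those houses.
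\end{enumerate}
\end{definition}

The cycles in (A2) are disjoint and consist of fixed agents. The players in them are the chosen players and, when $t=m+1$, the literal $\neg\ell$, who is not on $\pi$. The agents in (A4) are the partners of these players, the fixed gates that do not belong to $v$, and the connectors of players of level at least $t+2$. We call these gates and connectors \emph{idle}. An idle gate lists only players who are off $\pi$ and have level at least $t$.

\begin{lemma}
\label{lem:local}
If $\succ_g$ fits a good path $\pi$, then $x^\pi(\succ_g)$ is a local assignment.
\end{lemma}
\begin{proof}
Every house except $s_v$ is assigned once, and every agent receives an acceptable house. We order the fixed agents so that each envies only earlier fixed agents.
\begin{enumerate}
\item The partner $s_v$, who has her first choice.
\item The agents in (A3). They prefer only $o$ to their houses.
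\item The gates of $v$. They prefer only successors who were not chosen, and those houses are assigned in (A3).
\item The partners of chosen players, and the idle gates. Apart from $o$, they list only chosen players and players in (A3). Those houses are held by agents in items 2 and 3.
\item The chosen players. Such a player $u$ prefers only $o$, $s_u$, and idle gates to $d_u$.
\item If $t=m+1$, the partner of $\neg\ell$. She prefers only $o$ and house $\neg\ell$, which is held by the chosen player $q_\ell$.
\item The fixed connectors and, if $t=m+1$, the literal $\neg\ell$. The connectors prefer only idle gates to their houses. The literal prefers only $o$, $s_{\neg\ell}$, and idle gates of clauses.
\end{enumerate}
Hence no envy cycle contains a fixed agent. There is no envy cycle among the free agents either, because TTC is PE.
\end{proof}

\begin{lemma}
\label{lem:complete}
If $\succ_g$ fits a good path $\pi$, then $x^\pi(\succ_g)$ is defensible.
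\end{lemma}
\begin{proof}
We show that the family
\[
Y(\succ_g)=Y^T(\succ_g)\cup\{x^\pi(\succ_g)\mid \pi\text{ is good and }{\succ_g}\text{ fits }\pi\}
\]
is self-defending. By Lemma~\ref{lem:basic}(a), we need only consider an objection $(i,\succ'_i)$ to $x=x^\pi(\succ_g)$. Write $\pi=(v_0,\dots,v_t)$, $v=v_t$, and $\succ'_g\,=(\succ'_i,\succ_{g-i})$. There are three cases.

\emph{Case 1: $i$ is free.} Then $\succ'_g$ fits $\pi$. Since TTC among the free agents is strategy-proof, $x^\pi(\succ'_g)$ is a reply.

\emph{Case 2: $t\le m$ and $i$ is a chosen player.} The path $\pi'=(\pi,i)$ is good, and $F(\pi)\cup\{i\}\subseteq F(\pi')$. So $\succ'_g$ fits $\pi'$, and $x^{\pi'}(\succ'_g)$ gives $i$ a house in $F(\pi')$. The houses that $i$ prefers to $x_i=d_i$ are $o$, $s_i$, and some gates of level at least $t+1$. None of them is in $F(\pi')$. Hence $x^{\pi'}(\succ'_g)$ is a reply.

\emph{Case 3: $i$ is any other fixed agent.} We show that $i$ is covered, so that there is a reply in $Y^T$. In each step below, we run TTC on the whole market at $\succ_g$ with a suitable report of $o$.

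First, let $o$ rank her own house first. She leaves at once. Then every player off $\pi$ swaps with her partner, whatever the free agents report. The idle gates list only such players, so they keep their houses. Thus the agents in (A3) and the idle gates receive the same houses as in $x$. A gate of $v$ receives at best $v$, which is worse for her than her chosen successor. A fixed connector receives no idle gate, so she does no better than in $x$. Neither does $s_v$, who has her first choice in $x$. All these agents are covered.

Next, let $i=s_u$ for a player $u$ involved in (A2). If $o$ ranks $u$ first, then $o$ and $u$ swap, and $s_u$ keeps her house. So $s_u$ is covered.

The only agents left are $i=q_\ell$ and $i=\neg\ell$, when $t=m+1$. Let $o$ rank $s_i$ first. Then $o$ and $s_i$ swap, so $i$ receives neither house. This covers $q_\ell$, who prefers nothing else to her house in $x$. If $i=\neg\ell$, then all witnesses and all clauses other than $v$ go on to swap with their partners. So the gates of those clauses keep their houses. Hence $\neg\ell$ receives nothing that she prefers to the gate of $v$, and she is covered too.
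\end{proof}

We now combine the two directions.

\begin{theorem}
\label{thm:hard}
From a quantified Boolean formula $\Phi$, one can construct in polynomial time a market with $G=\{g,\{o\}\}$, a profile $\succ^*$, an agent $v_0\in g$, and an IR and PE allocation $x^*$ that gives $v_0$ her last choice, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\Phi$ is true, some admissible mechanism selects $x^*$ at $\succ^*$.
\item If $\Phi$ is false, every admissible mechanism gives $v_0$ one of her two best houses when $g$ reports $\succ^*_g$, whatever $o$ reports.
\end{enumerate}
Consequently, with a single outsider, it is PSPACE-hard to decide whether admissibility guarantees an agent one of her two best houses. It is also PSPACE-hard to decide whether some admissible mechanism selects a given IR and PE allocation at a given profile.
\end{theorem}
\begin{proof}
Take the market of $\Phi$. It has $O(m+p)$ agents, and at least seven. Let $\succ_g^*$ consist of the standard reports, and let $o$ rank $s_{v_0}$ first.

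Define $x^*$ on $g$ by (A1)--(A5) for the path $(v_0)$ with chosen player $z_1$, and give $s_{v_0}$ to $o$. For this path, neither Definition~\ref{def:path} nor the proof of Lemma~\ref{lem:local} uses goodness. So $x^*$ can be computed without knowing whether $\Phi$ is true, and it is IR and PE by Lemma~\ref{lem:basic}(b). The free agents are $v_0$ and $d_{\neg z_1}$. The latter does not list $v_0$, so $v_0$ keeps her own house, which is her last choice.

If $\Phi$ is true, then $(v_0)$ is good. The restriction of $x^*$ to $g$ is defensible by Lemma~\ref{lem:complete}, and its restriction to $\{o\}$ is defensible by Lemma~\ref{lem:basic}(b). Theorem~\ref{thm:range}(a) now gives (a).

For (b), suppose that an admissible mechanism gives $v_0$ neither $s_{v_0}$ nor her gate at some profile $(\succ_g^*,\succ_o)$. By Lemma~\ref{lem:basic}(a), the restriction of this outcome to $g$ is defensible. Let $v_0$ object with her short report. A defensible reply exists, and it must leave her with her own house. By Lemma~\ref{lem:sound}, the path $(v_0)$ is good, so $\Phi$ is true.
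\end{proof}

\begin{remark}
One outsider is the smallest number for which such a construction is possible, since with none the only admissible mechanism is TTC. We can also add any number of further outsiders, who rank their own houses first and keep them throughout the construction. No member of $g$ lists the new houses at a profile $\succ_g^\pi$, so the counting in Lemma~\ref{lem:sound} still applies to the houses in $g\cup\{o\}$. The other arguments are unchanged, however the outsiders are grouped. In particular, the lower bound holds for two groups of equal size.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We asked whether the envelope theorem of \citet{demoor} can be extended from GR to IR. With at least seven agents and two or more groups, there is an exact extension: one mechanism has the widest envelope, and defensibility identifies the allocations that can be selected. The best cases of this envelope are those of TTC. Its worst cases are PSPACE-hard to compute, even to the extent of telling an agent's two best houses from her last, and a single outsider suffices for this. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, GR cannot be weakened to IR while keeping an efficiently computable description of what the axioms guarantee.

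We have not determined the exact complexity. The problems in Theorem~\ref{thm:hard} are PSPACE-hard and solvable in exponential time, and we do not know whether they lie in PSPACE. Our construction also uses a group whose size grows with the formula, so it leaves room for a simple description when all groups are small.

\end{document}
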